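# Superlinear Memory is Necessary for Polynomial Query Complexity in Feasibility Problems, Even with a Fixed Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a separation oracle is a fixed function of the query, an algorithm that has forgotten a cut can ask for it again. Blanchard, Zhang and Jaillet proved memory/query trade-offs in this model, with query lower bounds at most quadratic in the dimension $d$. The much larger bounds obtained since then use oracles whose answers change over time. We prove exponential lower bounds for fixed oracles. For any $\delta\in(0,1/4]$, a randomized algorithm that solves the feasibility problem to accuracy $\epsilon=d^{-K}$ with $d^{5/4-\delta}\log(1/\epsilon)$ bits of memory needs $d^{\Omega(\delta\min\{\sqrt K,\,d^{\delta/3}\})}$ queries. For $\epsilon=2^{-d}$ this is at least $2^{d^{\delta/3}}$, while cutting-plane methods make $O(d^2)$ queries. The same bound holds for Lipschitz variational inequalities under the Minty condition.

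## 1 Introduction

In the feasibility problem, one looks for a point of an unknown convex set $Q\subset B_d(0,1)$ that contains a ball of radius $\epsilon$, using a separation oracle. Cutting-plane methods solve it with $O(d\log 1/\epsilon)$ queries and $O(d^2\log1/\epsilon)$ bits when $\epsilon\le1/\sqrt d$. Gradient descent needs only $O(d\log1/\epsilon)$ bits, but makes $O(1/\epsilon^2)$ queries [2]. Blanchard, Zhang and Jaillet [1] showed that some trade-off is unavoidable: deterministic algorithms with $M$ bits make $\tilde\Omega(d^3/M)$ queries.

Their adversary has a rule that is easy to overlook: if a point is queried twice, it repeats its first answer. The rule is needed because their oracle is a function of the query, as is any deterministic separation routine without internal state. We call such oracles *fixed*.

With unlimited memory this restriction is immaterial, since no query needs to be repeated. With limited memory, it lets the algorithm use the oracle as read-only storage. One stored point gives access to the cuts at all nearby points, and these can carry far more information than the point itself.

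**Question.** Can asking again replace remembering? That is, can nearly linear memory and $\mathrm{poly}(d,\log1/\epsilon)$ queries suffice when the oracle is fixed?

We show that they cannot. For $\epsilon=d^{-K}$, write
$$T_\delta(d,\epsilon)=d^{\frac{\delta}{70}\min\{\sqrt K,\ d^{\delta/3}\}}.$$

**Theorem 1.** *Fix $\delta\in(0,1/4]$, let $d$ be large enough in terms of $\delta$, and let $\epsilon\le d^{-75}$. For every randomized algorithm with at most $d^{5/4-\delta}\log(1/\epsilon)$ bits of memory, there is a feasibility problem of accuracy $\epsilon$ with a fixed separation oracle that the algorithm solves within $T_\delta(d,\epsilon)$ queries with probability at most $1/d$.*

Thus no single polynomial in $d$ suffices for all inverse-polynomial accuracies. For fixed $\delta$, the bound is $\exp(\Omega(\sqrt{\log d\cdot\log1/\epsilon}))$ as long as $K\le d^{2\delta/3}$. At $\epsilon=2^{-d}$ it exceeds $2^{d^{\delta/3}}$, which also rules out query complexity quasi-polynomial in $d$ and $\log1/\epsilon$.

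Our cuts come from a Lipschitz vector field, so the result extends to a problem whose oracle is fixed by definition. A field $F:B_d(0,1)\to\mathbb R^d$ satisfies the *Minty condition* if some $x^\star\in B_d(0,1)$ has $\langle F(x),x-x^\star\rangle\ge0$ for all $x$. An *$\epsilon$-solution* is a point $x$ of the ball with $\langle F(x),x-x'\rangle\le\epsilon$ for all $x'$ in the ball. For Lipschitz fields under this condition, a variant of the ellipsoid method finds an $\epsilon$-solution in polynomial time [8].

**Theorem 2.** *Let $\delta,d,\epsilon$ be as in Theorem 1. For every randomized algorithm with at most $d^{5/4-\delta}\log(1/\epsilon)$ bits of memory, there is a $1$-Lipschitz field satisfying the Minty condition for which the algorithm finds an $\epsilon$-solution within $T_\delta(d,\epsilon)$ exact evaluations with probability at most $1/d$.*

These theorems do not cover memory between $d^{5/4}$ and $d^2$. They also do not match the dependence on $\epsilon$ known for time-varying oracles. We leave both gaps open.

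### 1.1 Literature review

Woodworth and Srebro [3] asked for the trade-off between memory and queries in convex optimization. Marsden, Sharan, Sidford and Valiant [4] gave the first lower bound, which was improved in [1], by Chen and Peng [5], and by Menart, Nikolov and Shamir [6]. These results apply to feasibility with fixed oracles. None exceeds $d^2$ queries, apart from the factor $\log1/\epsilon$ added in [2].

Blanchard [7] and Yu and Blanchard [9] proved far larger bounds for feasibility, using oracles that depend on the round or on the history. Against a deterministic algorithm such an oracle can be chosen in advance, but it may still give different answers at the same point. The recursive cutting-plane algorithms of [2], on the other hand, require a fixed oracle, as both [2] and [9] point out.

| | Oracle | Algorithms | Memory | Query lower bound |
|---|---|---|---|---|
| [1] | fixed | deterministic | $M$ | $\tilde\Omega(d^3/M)$ |
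| [6] | fixed | randomized | $M$ | $\tilde\Omega(d^2/\sqrt M)$ |
| [7] | time-varying | deterministic / randomized | $d^{2-\delta}$ / $d^{5/4-\delta}$ | $d^{\Omega_\delta(K)}$ for large $K\le d^{o(1)}$ |
| [9] | time-varying | randomized | $d^{2-\delta}\log\frac1\epsilon$ | $(d\log\frac1\epsilon)^{\tilde\Omega(d^{\delta/8})}$ for $\epsilon\le e^{-d}$ |
| Theorem 1 | fixed | randomized | $d^{5/4-\delta}\log\frac1\epsilon$ | $d^{\Omega(\delta\min\{\sqrt K,d^{\delta/3}\})}$ |

**Comparison with [1] and [7].** We borrow the reduction to an Orthogonal Vector Game from [4], and periods of exploratory queries from [1]. The stack of walls of increasing thickness, with nested periods, comes from [7]. Our game is analyzed by a union bound over messages, a device also used in [6].

The adversaries of [1] and [7] watch the algorithm explore and release new directions accordingly. Our main new ingredient is a rule that limits the released directions *without any state* (Lemmas 6 and 7). We also have to control what exponentially many queries learn from the boundaries of that rule (Lemmas 8 and 9).

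Several ingredients have antecedents elsewhere. Hirsch, Papadimitriou and Vavasis [10] hid a point whose existence is forced by topology at the end of a long path; see [11] for Sperner colorings. Replacing a random sketch once it is compromised is the idea of sketch switching [12], which keeps state. The determinant argument in Lemma 6 is the usual bound on eluder dimension [13]. The coupling in Lemma 7 goes back to [14]. Random thresholds make rounding insensitive to small errors in [15].

### 1.2 Outline of paper

Section 2 gives the model and an overview of the proof. Section 3 constructs the oracle, reduces its analysis to a game, and proves both theorems. Appendix A proves a topological fact that motivates the construction.

## 2 Formal setup and overview of techniques

We use the memory model of [1, 3, 4], and give the algorithm a clock and its random bits for free.

**Definition 3 ($M$-bit randomized algorithm).** The algorithm draws a random seed $\omega$ of unrestricted size and starts from $\mathsf{Memory}_0=0^M$. At step $t$, it queries $x_t=\psi_{query}(\omega,t,\mathsf{Memory}_{t-1})\in\mathbb R^d$ and stores
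$$\mathsf{Memory}_t=\psi_{update}(\omega,t,\mathsf{Memory}_{t-1},\mathcal O(x_t))\in\{0,1\}^M.$$
Both maps are arbitrary measurable functions. The last query is the output.

We treat an algorithm that has stopped as repeating its last query.

**Feasibility problem.** A *fixed separation oracle* for $Q$ is a function $\mathcal O:\mathbb R^d\to\mathbb R^d\cup\{\mathsf{Success}\}$. It equals $\mathsf{Success}$ on $Q$, and for $x\notin Q$ it satisfies $\langle\mathcal O(x),x-x'\rangle>0$ for all $x'\in Q$. The problem has accuracy $\epsilon$ if $Q\subset B_d(0,1)$ is convex and contains a ball of radius $\epsilon$.

**Notation.** Logarithms are in base 2. We write $\bar x=(x,1)\in\mathbb R^{d+1}$, and $\mathrm{Proj}_U$ for the orthogonal projection onto $U$. A sequence of vectors is *$\rho$-independent* if each is at distance more than $\rho$ from the span of its predecessors.

### 2.1 Overview of proof techniques and innovations

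**Walls.** The solution satisfies $A_p\bar x=0$ for $P$ Gaussian matrices $A_1,\dots,A_P$. A query passes wall $p$ if $\|A_p\bar x\|$ is small, and the cut comes from the first wall it fails. We aim for two properties.

1. Finding $k$ independent queries that pass wall $p$ requires seeing much of $A_p$ again.
2. Queries near a $k$-dimensional subspace see little of $A_p$.

Together, they say that $k$ independent queries past wall $p$ cost many batches of $k$ independent queries past wall $p-1$. The total cost is then exponential in $P$.

**The obstacle for fixed oracles.** A cut at wall $p$ has the form $A_p^\top v(y)$, where $y=A_p\bar x$ and $v(y)$ is positively correlated with $y$. For every fixed rule $v$, there are arbitrarily small sets on which its values have full rank (Proposition 13). So property 2 cannot hold everywhere. We can only make its failures hard to find.

**A rule without state.** We draw a very long list of random low-rank projections $\Pi_1,\dots,\Pi_N$ and answer with $v=\Pi_ry$. This is valid if $\|\Pi_ry\|$ is close to its typical size. Let $\ell-1$ be the last index at which this norm is very atypical, and $u-1$ the last at which it is slightly atypical. Every $r\ge\ell$ is valid. Choosing $r\le u$ ensures that the list is discovered at most one element per query, so its end stays hidden.

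We choose the integer in $[\ell,u]$ divisible by the largest power of 2. The deviations are linear in $yy^\top$, so a $k$-dimensional subspace produces only $\tilde O(k^2)$ disjoint intervals $[\ell,u]$. The dyadic choice turns this into a bound on the number of indices used. The argument needs projections of rank about $k^2$, so a subspace sees about $k^4$ directions. Since $k$ is roughly $M/d$, this gives the exponent $5/4$.

**Bounding the leakage from decisions.** Tiny perturbations of a query could still reveal $A_p$ by changing the index $r$ or the decision to pass. We draw independent thresholds at each point of a fine grid, so that with high probability no query lands near a threshold. This requires the thicknesses of consecutive walls to differ by a factor $\mathrm{poly}(N)$. Since $\log N$ is of order $P\log d$, we can afford about $\sqrt K$ walls.

## 3 Memory-constrained feasibility with a fixed oracle

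We use the following consequence of [16, Lemma 2.2].

**Lemma 4.** *Let $\Pi$ be a uniformly random orthogonal projection of rank $b$ in $\mathbb R^n$. For $y\ne0$ and $t\in(0,1]$,*
$$\mathbb P\left(\left|\frac nb\frac{\|\Pi y\|^2}{\|y\|^2}-1\right|\ge t\right)\le2e^{-bt^2/12}.$$

### 3.1 Definition of the difficult class of oracles

The construction depends on integers $P\ge1$ and $R,k\ge2$, and on a real $\lambda>1$. Set
$$N=R^P,\quad n=\Big\lfloor\frac d{10P}\Big\rfloor,\quad h=4k^2\lceil\log d\rceil,\quad\gamma=\frac1{12\sqrt h},\quad L=h\lceil\log(dN)\rceil,\quad b=6000L,$$
$$\sigma=\lambda^{-2P-2},\qquad\eta_p=\lambda^{2p}\sigma,\qquad\rho_p=\lambda\eta_p\qquad(0\le p\le P).$$
Throughout, $d$ exceeds a universal constant and
$$2RLb\le n,\qquad\lambda\ge d^6N^2.\tag{1}$$
In particular, $n\ge\max\{16,\ 34h,\ 8(R+1)k,\ d/(20P)\}$. All random objects below are drawn independently.

**Walls.** Let $A_1,\dots,A_P\in\mathbb R^{n\times(d+1)}$ have independent standard Gaussian entries. Let $x^\star$ be the solution of least norm to $A_1\bar x=\dots=A_P\bar x=0$, which exists almost surely.

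**Labels.** Let $\Pi_1,\dots,\Pi_N$ be uniformly random orthogonal projections of rank $b$ in $\mathbb R^n$. For $y\ne0$, put
$$q_r(y)=\frac nb\frac{\|\Pi_ry\|^2}{\|y\|^2}-1.$$
Given thresholds $\alpha\in[\gamma,2\gamma]$ and $\beta\in[1/4,1/2]$, define
$$\ell=1+\max\{r:|q_r(y)|\ge\beta\},\qquad u=1+\max\{r:|q_r(y)|\ge\alpha\},\tag{2}$$
with $\max\emptyset=0$. Since $\alpha<\beta$, we have $1\le\ell\le u\le N+1$.

The *label* of $(y,\alpha,\beta)$ is the integer in $[\ell,u]$ divisible by the largest power of 2. It is unique, because a multiple of $2^{i+1}$ lies between any two odd multiples of $2^i$.

**Vertices.** Take the Freudenthal triangulation of $\mathbb R^d$ with vertex set $\frac\sigma{\sqrt d}\mathbb Z^d$. The vertices of each simplex form a path that takes one grid step in each coordinate, so simplices have diameter $\sigma$. For each vertex $z$, draw uniform thresholds
$$\theta_z\in[1,2],\qquad\alpha_z\in[\gamma,2\gamma],\qquad\beta_z\in[1/4,1/2].$$

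The vertex $z$ *passes wall $p$* if $\|A_p\bar z\|\le\theta_z\eta_p$. It is *$p$-deep* if it passes walls $1,\dots,p$. If $p$ is the first wall it fails, it is *blocked at $p$*, and we set $y_z=A_p\bar z$. A blocked vertex is *regular* if $u\le N$ for $(y_z,\alpha_z,\beta_z)$.

For a regular vertex with label $r$, let $g_z$ consist of the first $d$ coordinates of $A_p^\top\Pi_rA_p\bar z$. Since $r\ge\ell$, we have $|q_r(y_z)|<1/2$. Therefore
$$\langle g_z,z-x^\star\rangle=\|\Pi_ry_z\|^2\ge\|y_z\|^2/d>0.\tag{3}$$

**The field.** On vertices, define
$$F(z)=\begin{cases}g_z/\|g_z\|&\text{if $z$ is regular},\\(z-x^\star)/\|z-x^\star\|&\text{if $z$ is not regular and }\|z-x^\star\|>3\sigma,\\0&\text{otherwise}.\end{cases}$$
Extend $F$ affinely on each simplex. Once sampled, $F$ is a fixed function.

Assign to each $x$ one simplex containing it, by a fixed rule, and call its $d+1$ vertices the *vertices of $x$*. We say that a query $x$ is *$p$-deep* if at least one of its vertices is. Every query is $0$-deep.

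### 3.2 Properties and validity of the construction

Let $\mathcal E$ be the event that $\|x^\star\|\le1/2$ and $\|A_p\|\le d$ for all $p$.

**Proposition 5.** *We have $\mathbb P(\mathcal E)\ge1/2$. On $\mathcal E$, the field $F$ is $(2d/\sigma)$-Lipschitz, and every $x$ satisfies $\|F(x)\|\le1$ and $\langle F(x),x-x^\star\rangle\ge0$. If the query $x$ is not $P$-deep, then $\langle F(x),x-x^\star\rangle>2\sigma$.*

**Proof.** Let $A$ be the matrix obtained by stacking the $A_p$. Its expected squared Frobenius norm is $Pn(d+1)\le d^2/5$, so $\|A\|\le d$ with probability at least $4/5$.

The row space of $A$ is uniformly random, of dimension between $d/20$ and $d/10$. Let $a$ be the squared norm of the projection of $e_{d+1}$ onto it. By Lemma 4, $a\le1/5$ with probability at least $1-2e^{-d/240}$. The vector $\mathrm{Proj}_{\ker A}(e_{d+1})/(1-a)$ has last coordinate 1 and squared norm $1/(1-a)\le5/4$. Hence $\|x^\star\|\le1/2$, which proves the first claim.

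Now assume $\mathcal E$. A regular vertex has $\|g_z\|\le d\|\Pi_ry_z\|$ and $\|y_z\|>\eta_1$. By (3),
$$\langle F(z),z-x^\star\rangle\ge\eta_1/d^{3/2}>3\sigma.$$
The lower bound $3\sigma$ also holds, strictly, at every other vertex with $F(z)\ne0$. So each vertex $z$ of $x$ has either $F(z)=0$ or $\langle F(z),x-x^\star\rangle>2\sigma$. If $F(z)=0$, then $\|A_p\bar z\|\le3d\sigma\le\eta_p$ for all $p\ge1$, so $z$ is $P$-deep. Taking convex combinations proves the inequalities.

Finally, on each simplex the columns of the Jacobian of $F$ have norm at most $2\sqrt d/\sigma$. This gives the Lipschitz constant. ∎

The next lemma is the key property of the labels. It holds for every realization of the projections.

**Lemma 6.** *Let $Y\subset\mathbb R^n$ be a subspace of dimension at most $k$. As $y$ ranges over $Y\setminus\{0\}$ and $(\alpha,\beta)$ over all thresholds, at most $L$ labels occur.*

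**Proof.** We first show that no $h+1$ of the intervals $[\ell,u]$ are pairwise disjoint. Suppose that unit vectors $y_0,\dots,y_h\in Y$, with some thresholds, give disjoint intervals $[\ell_i,u_i]$ in increasing order. For $i\ge1$, put $r_i=\ell_i-1$. Then $r_i\ge u_j\ge1$ for $j<i$, so (2) gives
$$|q_{r_i}(y_i)|\ge1/4,\qquad|q_{r_i}(y_j)|\le2\gamma\quad(j<i).\tag{4}$$

Let $\mathcal S$ be the span of $\{yy^\top:y\in Y\}$ with the Frobenius inner product. Its dimension is at most $k^2$. Put $Z_i=y_iy_i^\top$, and let $\Phi_i$ be the projection of $\frac nb\Pi_{r_i}-I$ onto $\mathcal S$. Then
$$\|Z_i\|=1,\qquad\|\Phi_i\|\le n,\qquad\langle\Phi_i,Z_j\rangle=q_{r_i}(y_j).$$
Consider the following operators on $\mathcal S$:
$$H_i=\frac1{32n^2}\mathrm{Id}+\sum_{1\le j<i}Z_j\otimes Z_j.$$
By (4), $\langle\Phi_i,H_i\Phi_i\rangle\le\frac1{32}+4\gamma^2h\le\frac1{16}$. By Cauchy–Schwarz,
$$\tfrac1{16}\le\langle\Phi_i,Z_i\rangle^2\le\langle\Phi_i,H_i\Phi_i\rangle\,\langle Z_i,H_i^{-1}Z_i\rangle.$$
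Hence $\det H_{i+1}=(1+\langle Z_i,H_i^{-1}Z_i\rangle)\det H_i\ge2\det H_i$. The eigenvalues of $H_{h+1}$ are at most $h+1/(32n^2)$, so
$$2^h\le(1+32n^2h)^{k^2}\le d^{3k^2}.$$
This contradicts the definition of $h$.

It follows that some set of at most $h$ integers meets all the intervals. To find it, repeatedly take the smallest right endpoint and discard the intervals containing it. The intervals that supply these endpoints are disjoint.

Fix one such integer $a$. Consider an interval containing $a$ whose label $r$ is an odd multiple of $2^i$. It contains neither $r-2^i$ nor $r+2^i$, since both are multiples of $2^{i+1}$. Thus $|r-a|<2^i$, and at most one odd multiple of $2^i$ has this property. There are at most $1+\log(N+1)\le\log(dN)$ values of $i$, so there are at most $L$ labels in total. ∎

For the rest of the analysis, fix the seed of an $M$-bit algorithm and run it with the oracle $F$. Let $\tau$ be the time of its first $P$-deep query.

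**Lemma 7.** *Let $\mathcal F$ be the event that all vertices of $x_t$ are regular for every $t\le N$ with $t<\tau$. Then $\mathbb P(\mathcal F)\ge1-4/d^2$.*

**Proof.** Consider an auxiliary run in which, at step $t\le N$, the maxima in (2) range only over $r<t$. Stop it at its first $P$-deep query. In this run, every blocked vertex at step $t$ has $u\le t$, so it is regular and its label is at most $t$.

By induction, the query at step $t$ and the vectors $y_z$ of its vertices depend only on the walls, the thresholds and $\Pi_1,\dots,\Pi_{t-1}$. For each such $y_z$ and each $r\ge t$, Lemma 4 gives
$$\mathbb P(|q_r(y_z)|\ge\gamma)\le2e^{-b/(1728h)}\le2(dN)^{-3}.$$
There are at most $2dN^2$ triples $(t,z,r)$. So, with probability at least $1-4/d^2$, none of these events occurs. In that case restricting the maxima changes nothing, and the auxiliary and true runs coincide by induction. ∎

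We next show that the decisions of the oracle are stable along the run. Put $\xi=8d^2/\lambda$. A vertex $z$ is *ambiguous* if, for some $p$, one of the following holds:

- $\|A_p\bar z\|/\eta_p$ is within $\xi$ of $\theta_z$;
- $A_p\bar z\ne0$ and, for some $r$, $|q_r(A_p\bar z)|$ is within $\xi$ of $\alpha_z$ or $\beta_z$.

**Lemma 8.** *Let $\mathcal G$ be the event that no vertex of $x_1,\dots,x_N$ is ambiguous. Then $\mathbb P(\mathcal G)\ge1-16/d^2$.*

**Proof.** Condition on the walls and projections. Each response then depends only on the thresholds at the vertices of the query. So when a vertex first appears, its thresholds are independent of the past. It is ambiguous with probability at most
$$2P\xi+PN(2\xi/\gamma+8\xi)\le34\sqrt h\,PN\xi\le dN\xi.$$
At most $2dN$ vertices appear, and $2d^2N^2\xi\le16/d^2$ by (1). ∎

**Lemma 9.** *Assume $\mathcal E$. Let $z$ be an unambiguous vertex of $x$, and let $\tilde x\in\mathbb R^{d+1}$ satisfy $\|\bar x-\tilde x\|\le\rho_{p-1}$. Put $y=A_p\bar z$ and $\tilde y=A_p\tilde x$. Then $z$ passes wall $p$ if and only if $\|\tilde y\|\le\theta_z\eta_p$. If it does not pass, then $(y,\alpha_z,\beta_z)$ and $(\tilde y,\alpha_z,\beta_z)$ have the same label.*

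**Proof.** We have
$$\|y-\tilde y\|\le d(\sigma+\rho_{p-1})\le2d\eta_p/\lambda\le\xi\eta_p,$$
which gives the first claim. If $z$ does not pass, then $\|y\|>\eta_p$. The unit vectors along $y$ and $\tilde y$ are then within $4d/\lambda$ of each other. Hence $|q_r(y)-q_r(\tilde y)|\le\frac{2n}b\cdot\frac{4d}\lambda\le\xi$ for all $r$, and all comparisons in (2) agree. ∎

### 3.3 Reduction to an Orthogonal Vector Game with Products

In the following game, the player sees a low-rank part of a Gaussian matrix and a few matrix–vector products.

> **Game 1: Orthogonal Vector Game with Products.** Parameters: $H,m,j,\eta,\rho$.
>
> 1. *Player:* For each message $\mu\in\{0,1\}^H$, fix a subspace $U_\mu\subset\mathbb R^n$ of dimension at most $n/2$.
> 2. *Oracle:* Sample a standard Gaussian matrix $A\in\mathbb R^{n\times(d+1)}$.
> 3. *Player:* Observe $A$, choose $\mu$, and forget everything except $\mu$ and $\mathrm{Proj}_{U_\mu}A$.
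> 4. *Player:* Adaptively submit at most $m$ vectors $w$, receiving $Aw$ for each.
> 5. *Player:* Return $j$ of the submitted vectors.
>
> The player is deterministic. It wins if the returned sequence is $\rho$-independent and each of its vectors satisfies $\|Aw\|\le\eta$.

Suppose $\tau\le N$. For $p<P$, call an interval of times in $[1,\tau]$ *$p$-rich* if it contains $p$-deep queries at times $t_1<\dots<t_k$ such that $\bar x_{t_1},\dots,\bar x_{t_k}$ is $\rho_p$-independent. By convention, the only $P$-rich interval is $[1,\tau]$.

For $1\le p\le P$, let $\mathcal B_p$ be the event that all of the following hold:

- $\mathcal E\cap\mathcal F\cap\mathcal G$ occurs and $\tau\le N$;
- some $p$-rich interval does not contain $R$ disjoint $(p-1)$-rich intervals.

**Proposition 10.** *Fix $p$ and condition on everything except $A_p$. Let $(H,j)=(M+n,k)$ if $p<P$, and $(H,j)=(n,1)$ if $p=P$. There is a strategy for Game 1, with $A=A_p$, $m=(R+1)k$, $\eta=3\eta_p$ and $\rho=\rho_p$, that wins whenever $\mathcal B_p$ occurs.*

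**Proof.** Assume $\mathcal B_p$, and let $s$ be the first time in an interval witnessing it. If $p<P$, let $t_1,\dots,t_j$ be times that make this interval $p$-rich. If $p=P$, then $s=1$ and we take $t_1=\tau$.

In both cases, $\bar x_{t_1},\dots,\bar x_{t_j}$ is $\rho_p$-independent; for $p=P$ this holds because $\|\bar x_\tau\|\ge1>\rho_P$. Each of these queries has a vertex that passes wall $p$, so
$$\|A_p\bar x_{t_i}\|\le2\eta_p+d\sigma\le3\eta_p.$$
It therefore suffices for the player to reproduce these queries.

*Periods.* Scan the times $s\le t<t_j$, keeping a list that starts empty. If $x_t$ is $(p-1)$-deep, do the following.

1. If $\bar x_t$ is farther than $\rho_{p-1}$ from the span of the list, append it.
2. Let $\tilde x_t$ be the projection of $\bar x_t$ onto the span of the list. Thus $\|\bar x_t-\tilde x_t\|\le\rho_{p-1}$.
3. If the list has $k$ elements, end the current period after step $t$ and empty the list.

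Completed periods are disjoint and $(p-1)$-rich, so there are fewer than $R$ of them. Counting a possible incomplete one, there are at most $R$ periods and at most $Rk$ appended vectors.

Within a period, all the vectors $A_p\tilde x_t$ lie in a subspace of dimension at most $k$. By Lemmas 9 and 6, the vertices blocked at $p$ during this period have at most $L$ labels. Let $S$ be the set of these labels over all periods. Then $|S|\le RL$, and $S\subset[N]$ on $\mathcal F$.

*The message.* The message lists $s,t_1,\dots,t_j$ and $S$, padded with zeros. This takes at most
$$(1+j+RL)\lceil\log(N+1)\rceil\le2RLb\le n$$
bits. If $p<P$, the message also contains $\mathsf{Memory}_{s-1}$. If $p=P$, that state is $0^M$ and is omitted.

To a message containing $S$, associate the subspace $U=\sum_{r\in S}\mathrm{range}(\Pi_r)$. Its dimension is at most $RLb\le n/2$. This association does not depend on $A_p$.

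*The simulation.* The player restarts the algorithm at time $s$. It knows the projections, the thresholds and the other walls. It can therefore recognize $(p-1)$-deep queries and carry out the scan. It submits each appended vector, and so knows $A_p\tilde x_t$ by linearity.

Consider a vertex $z$ of $x_t$, with $s\le t<t_j$. It is regular on $\mathcal F$. If it is $(p-1)$-deep, Lemma 9 lets the player decide from $A_p\tilde x_t$ whether it passes wall $p$. So the player can find the wall at which $z$ is blocked.

- If this wall is not $p$, then $F(z)$ is computed from known data.
- If it is $p$, Lemma 9 gives the label $r\in S$. The player knows $\Pi_rA_p=\Pi_r\mathrm{Proj}_UA_p$. It obtains $F(z)$ exactly from
$$A_p^\top\Pi_rA_p\bar z=(\Pi_rA_p)^\top(\Pi_rA_p)\bar z.$$

Interpolation gives $F(x_t)$ exactly. By induction, the simulation agrees with the true run up to the query $x_{t_j}$. The player then submits and returns $\bar x_{t_1},\dots,\bar x_{t_j}$, having used at most $Rk+j\le m$ products.

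Outside $\mathcal B_p$, the player sends any message, and gives up if an instruction cannot be carried out within its budget. ∎

### 3.4 Lower bound for the Orthogonal Vector Game with Products

**Proposition 11.** *Suppose $n\ge16$, $j\le m\le n/8$ and $\sqrt m\,\eta\le\rho$. Every strategy for Game 1 wins with probability at most*
$$2^Hm^j\left(\frac{\sqrt m\,\eta}\rho\right)^{jn/4}.$$

**Proof.** By a union bound, it suffices to fix the message in advance and prove the bound without the factor $2^H$.

Let the columns of $V$ be an orthonormal basis of $U_\mu^\perp$, whose dimension is $n'\ge n/2$. The matrix $B=V^\top A$ is standard Gaussian and independent of $\mathrm{Proj}_{U_\mu}A$. Condition on the latter. Learning $Aw$ is then equivalent to learning $Bw$, and $\|Bw\|\le\|Aw\|$.

Orthonormalize the submitted vectors in order, skipping dependent ones. Pad the result to a matrix $W$ with $m$ orthonormal columns. Each column is determined by the products of $B$ with the earlier columns, and is orthogonal to those columns. Hence $G=BW$ is a standard Gaussian $n'\times m$ matrix.

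For a matrix $X$, write $\mathrm{vol}(X)=\sqrt{\det X^\top X}$. Suppose the player wins, and write the returned vectors as the columns of $WC$, with $C\in\mathbb R^{m\times j}$. Their $\rho$-independence gives $\mathrm{vol}(C)>\rho^j$. By the Cauchy–Binet formula, some set $J$ of $j$ rows has
$$|\det C_J|\ge(\rho/\sqrt m)^j.$$

Let $G_J$ consist of the columns of $G$ indexed by $J$. Let $E_J$ project onto the orthogonal complement of the other columns. Then $E_JGC=E_JG_JC_J$, and each column of this matrix has norm at most $\eta$. By Hadamard's inequality,
$$\mathrm{vol}(E_JG_J)\le(\sqrt m\,\eta/\rho)^j.\tag{5}$$

For a fixed $J$, Gram–Schmidt shows that the left side of (5) is a product of $j$ independent variables $\chi_\nu$, each with $\nu\ge n'-m+1>3n/8$. Choose an even integer $a\in[n/4,3n/8]$. Then
$$\mathbb E\,\chi_\nu^{-a}=\frac1{(\nu-2)(\nu-4)\cdots(\nu-a)}\le1.$$
By Markov's inequality, (5) has probability at most $(\sqrt m\,\eta/\rho)^{ja}\le(\sqrt m\,\eta/\rho)^{jn/4}$. There are at most $m^j$ sets $J$. ∎

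Combining the walls gives the following bound.

**Proposition 12.** *Assume (1) and $M\le\frac1{16}kn\log\lambda$. Then $\mathbb P(\mathcal E\cap\{\tau\le N\})\le21/d^2$.*

**Proof.** In both cases of Proposition 10, $H\le n+\frac1{16}jn\log\lambda$. Also $\sqrt m\,\eta/\rho=3\sqrt m/\lambda\le\lambda^{-1/2}$. Proposition 11 gives
$$\mathbb P(\mathcal B_p)\le2^nd^j\lambda^{-jn/16}\le\left(2^nd^{\,1-3n/8}\right)^j\le d^{-3},$$
using $d\ge2^8$ and $n\ge16$. By Lemmas 7 and 8, with probability at least $1-21/d^2$, both $\mathcal F$ and $\mathcal G$ hold and no $\mathcal B_p$ does.

Suppose that, in addition, $\mathcal E$ holds and $\tau\le N$. Then for every $p\ge1$, each $p$-rich interval contains $R$ disjoint $(p-1)$-rich intervals. So $[1,\tau]$ contains $R^P=N$ disjoint $0$-rich intervals. Each has at least $k\ge2$ steps, which contradicts $\tau\le N$. ∎

It remains to choose the parameters.

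**Proof of Theorems 1 and 2.** Write $\epsilon=d^{-K}$, with $K\ge75$. Take
$$P=\left\lfloor\min\left\{\sqrt{K/75},\,d^{\delta/3}\right\}\right\rfloor,\qquad R=\lceil d^{\delta/4}\rceil,\qquad k=\lceil3840P^2d^{1/4-\delta}\rceil,$$
and choose $\lambda$ so that $\sigma=\epsilon^{1/3}$.

We first check the hypotheses of Proposition 12. We have $L=O(P^5d^{1/2-2\delta}\log^2d)$, so
$$\frac{2RLb}n=O\left(RP^{11}d^{-4\delta}\log^4d\right)=O\left(d^{-\delta/12}\log^4d\right).$$
This is at most 1 for large $d$. Next, $R\le d^{1/8}$ for large $d$, and therefore
$$\lambda\ge d^{K/(12P)}\ge d^{25P/4}\ge d^6N^2.$$
Finally, $\log(1/\epsilon)\le12P\log\lambda$ and $n\ge d/(20P)$ give
$$M\le d^{5/4-\delta}\log(1/\epsilon)\le\tfrac1{16}kn\log\lambda.$$

So Proposition 12 applies for every seed. Average over the seed and use $\mathbb P(\mathcal E)\ge1/2$. This gives a realization of the construction in $\mathcal E$ for which $\tau\le N$ has probability at most $42/d^2\le1/d$ over the seed. Moreover, $N\ge d^{\delta P/4}\ge T_\delta(d,\epsilon)$, because $8\sqrt{75}<70$.

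For Theorem 1, let $Q=B_d(x^\star,\sigma)$. It lies in the unit ball and contains a ball of radius $\epsilon$. Define
$$\mathcal O(x)=\begin{cases}F(x)&\text{if $x$ is not $P$-deep},\\x-x^\star&\text{if $x$ is $P$-deep and }x\notin Q,\\\mathsf{Success}&\text{if }x\in Q.\end{cases}$$
If $x$ is not $P$-deep, Proposition 5 gives $\langle F(x),x-x'\rangle>\sigma$ for all $x'\in Q$. In particular $x\notin Q$. Hence $\mathcal O$ is a well-defined fixed separation oracle for $Q$. The runs with $\mathcal O$ and with $F$ agree up to the query $x_\tau$, and no earlier query lies in $Q$. Success within $N$ queries therefore requires $\tau\le N$.

For Theorem 2, use the field $F'=\frac\sigma{2d}F$, whose evaluations are equivalent to those of $F$. By Proposition 5, it is $1$-Lipschitz and satisfies the Minty condition. If $x$ is not $P$-deep, then
$$\langle F'(x),x-x^\star\rangle>\sigma^2/d\ge\sigma^3=\epsilon,$$
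so $x$ is not an $\epsilon$-solution. Again, success within $N$ queries requires $\tau\le N$. ∎

## A Every fixed rule has points of full rank

The following standard degree argument is not used in the proofs above. It shows why the construction needs exceptional vertices, which Lemma 7 keeps out of reach.

**Proposition 13.** *Let $n\ge2$, and let $v:S^{n-1}\to S^{n-1}$ be any function with $\langle v(y),y\rangle\ge c>0$ for all $y$. For every $\zeta>0$, there are $n$ points, pairwise within distance $\zeta$, whose images under $v$ are linearly independent.*

**Proof.** We may assume $\zeta<c$. Triangulate the sphere into finitely many cells of diameter at most $\zeta$. Let $w$ agree with $v$ on the vertices, and interpolate barycentrically on each cell. Then $w$ is continuous and $\langle w(y),y\rangle\ge c-\zeta>0$. So $w/\|w\|$ is homotopic to the identity, and is therefore surjective.

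If the values of $v$ at the vertices of every cell were linearly dependent, the image of $w$ would lie in a finite union of hyperplanes. This contradicts surjectivity. ∎
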